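# INTEGER PROGRAMS WITH TWO VARIABLES PER INEQUALITY UNDER RANDOM PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer feasibility with two variables per inequality is NP-complete, even for monotone inequalities. We ask how much hardness survives when each coefficient is multiplied by an independent random factor. For $m$ inequalities, variables bounded by $U$, and relative noise $\sigma$, feasibility can be decided with an expected $O(m^2\sigma^{-1}\log^2U)$ arithmetic operations. On monotone systems, the pseudo-polynomial feasibility algorithm of Hochbaum and Naor itself takes expected polynomial time, and it yields an approximation scheme for linear objectives. Exact optimization, however, remains hard. Unless the length of a shortest lattice vector can be approximated within a polynomial factor in quantum polynomial time, no polynomial algorithm finds the optimum with probability $9/10$. This holds for monotone systems on a tree of depth two in which every number is multiplied by an independent uniform factor from $[1,2]$, given to polynomially many bits.

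**Key words.** integer programming, smoothed analysis, learning with errors

**AMS subject classifications.** 68Q17, 68Q25, 68Q87, 90C10

## 1. Introduction.

This paper is concerned with the integer solutions of systems of the form

$$a_kx_i+b_kx_j\le c_k\quad(1\le k\le m),\qquad -U\le \ell_i\le x_i\le u_i\le U\quad(1\le i\le n).\tag{1.1}$$

The indices $i\ne j$ depend on $k$, and the pairs $\{i,j\}$ are the edges of the *graph* of the system. We take the bounds to be integers, with $U\ge2$ and $m\ge n$. The system is *monotone* if $a_kb_k<0$ for all $k$.

Lagarias [14] proved that simultaneous approximation is NP-complete, and hence so is feasibility for monotone systems. Hochbaum and Naor [12] solved both feasibility and optimization over monotone systems in time polynomial in $m$ and $U$. Feasibility is also pseudo-polynomial without monotonicity, as Feder observed (see [11], [12]), and Bar-Yehuda and Rawitz [3] obtained the bound $O(mU)$. The limit of the bound propagation used in these algorithms is NP-hard to compute [5]. Time polynomial in $\log U$ is attainable for special coefficients, for instance for monotone inequalities whose coefficients are powers of one constant (de Vlas [7]).

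Hochbaum and Naor close their paper with a heuristic for *fat* polytopes, which contain a large ball and therefore an integer point. They thus have one method for short ranges and another for fat polytopes. The remaining instances are long and thin, and the known hard ones rely on exact relations among the coefficients. Does anything remain hard once these relations are destroyed by noise?

We study this question by smoothed analysis [19]. Call (1.1) *$\phi$-smooth*, where $\phi\ge1$, if its $2m$ coefficients are independent random nonzero rationals of fixed signs, and each coefficient $a$ satisfies

$$\Pr\bigl[t\le|a|\le(1+\varepsilon)t\bigr]\le\phi\varepsilon\qquad\text{for all }t>0,\ \varepsilon\ge1/U.\tag{1.2}$$

The graph, the right-hand sides and the bounds are arbitrary. For example, multiply any given coefficients by independent factors $1+\sigma\xi$, where $\sigma\le1$ and $\xi\in[0,1)$ has at least $\log_2U$ uniformly random bits. The result is $(3/\sigma)$-smooth.

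Our first result is an algorithm that decides the feasibility of a $\phi$-smooth system, monotone or not, with an expected $O(m^2\phi\log^2U)$ operations. It replaces the inscribed ball by a box whose sides are proportional to the coordinates of its points. For monotone systems we then show that the original rounding algorithm of [12] makes an expected $O(mn^2\phi\log^3U)$ passes over the inequalities. As a consequence, in expected time polynomial in $m,\phi,\log U$ and $1/\eta$, one can find a feasible point whose cost $w\cdot x$ is within $\eta\sum_i|w_ix_i^*|$ of that of an optimum $x^*$.

One would expect exact optimization over monotone systems to follow. Beier and Vöcking [4] proved that pseudo-polynomial binary problems have polynomial smoothed complexity, and Röglin and Vöcking [17] extended this to integer variables of polynomial range. For exponential ranges our main result, Theorem 4.7, gives the opposite answer. Optimizing over a monotone system on a tree is as hard as the problem of learning with errors [16], even after all coefficients, bounds and weights have been perturbed by factors of up to two.

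In the worst case, optimization is NP-hard already on stars (Eisenbrand and Rothvoß [9]), by a reduction that needs exact data. Under perturbation, lower bounds are known for particular methods such as branch and bound [8], and for problems with a gap that the noise cannot close (see, e.g., [18]). Our problem has an approximation scheme, so we look for hardness in the noise itself. The reduction rests on two facts:

- A path of two inequalities adds a sawtooth function to the objective. A sequence of ever finer and gentler sawteeth drives the minimum into a long valley of exponentially small slope, even though the initial slope is random.
- Inside this valley, the low-order digits of the perturbed coefficients pose a random problem of simultaneous approximation.

Feasibility is treated in §2, the algorithms for monotone systems in §3, and the lower bound in §4.

## 2. Deciding feasibility with fat boxes.

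In this section we show that a smooth system is likely either to contain a large box, or to be infeasible for a reason that is visible at low precision. The device of raising the precision until the answer is certified is taken from [4].

Let $L=\lfloor\log_2U\rfloor+1$. The integers of absolute value less than $2^L$ split into $2L+1$ *octaves*: $\{0\}$, the sets $\{2^j,\dots,2^{j+1}-1\}$ for $0\le j<L$, and their negatives. A *precision* is one of the numbers $\varepsilon=1,\frac12,\dots,2^{1-L}$, all of which are at least $1/U$. At precision $\varepsilon$, an octave of $2^j$ elements is cut into *cells* of $\max(1,\varepsilon2^j)$ consecutive integers. There are at most $2L/\varepsilon+1$ cells. Two distinct members of a cell have the same sign, and their ratio is at most $1+\varepsilon$.

The cells of $x_i$ are the nonempty intersections of these cells with $[\ell_i,u_i]$. A *box* $X=X_1\times\dots\times X_n$ consists of one cell for each variable. It is *outer* if each inequality, taken separately, holds at some point of $X$. It is *inner* if all inequalities hold at every point of $X$. Any feasible point lies in an outer box.

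LEMMA 2.1. *Fix a precision $\varepsilon$ and any bounds of absolute value less than $2^L$. If the coefficients are $\phi$-smooth, the probability that there is an outer box but no inner box is at most $4m\phi\varepsilon$.*

*Proof.* Number the $2m$ terms on the left-hand sides. Say that a box passes test $s$ if all inequalities hold when the first $s$ terms are replaced by their maxima over the box, and the others by their minima. Outer boxes are those that pass test $0$, and inner boxes are those that pass test $2m$. It suffices to bound by $2\phi\varepsilon$, for each $s$, the probability that some box passes test $s-1$ and none passes test $s$.

Let term $s$ be $ax_i$, and condition on all other coefficients. After negating $x_i$ if necessary, $a>0$. The other $m-1$ inequalities are the same in the two tests. We consider only the boxes that satisfy them, a family that does not depend on $a$. For such a box $X$, with $X_i=[p_X,p_X']$, the two tests read $ap_X\le\gamma_X$ and $ap_X'\le\gamma_X$, where $\gamma_X$ does not depend on $a$. Put

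$$\underline a=\sup\{\gamma_X/p_X':p_X'>0\},\qquad \overline a=\inf\{\gamma_X/p_X':p_X'<0\}.$$

If no box passes test $s$, then $\underline a<a<\overline a$. If, in addition, $X$ passes test $s-1$, then $ap_X\le\gamma_X<ap'_X$, so $p_X$, $p_X'$ and $\gamma_X$ have the same sign. When they are positive, $a\le\gamma_X/p_X\le(1+\varepsilon)\underline a$. When they are negative, $a\ge\gamma_X/p_X\ge\overline a/(1+\varepsilon)$. Thus $a$ lies in one of two fixed intervals, each of probability at most $\phi\varepsilon$ by (1.2). □

PROCEDURE 2.1. *For $\varepsilon=1,\frac12,\dots$, do the following. If there is an inner box, return one of its points. If there is no outer box, report that the system is infeasible.*

At the last precision all boxes are single points, so the procedure always stops, and its answer is correct.

Both searches reduce to 2-SAT in the manner of [11]. There is a Boolean variable for each statement "$X_i$ is the $r$th cell of $x_i$ or a higher one," and implications link consecutive values of $r$. Given an inequality and a cell of $x_i$, the compatible cells of $x_j$ form an initial or final segment, which varies monotonically with the cell of $x_i$. One scan therefore turns the inequality into $O(L/\varepsilon)$ clauses. Since 2-SAT is solvable in linear time [2], a round costs $O(mL/\varepsilon)$ operations. By Lemma 2.1, the round with precision $\varepsilon<1$ is reached with probability at most $8m\phi\varepsilon$. Summing over the $L$ rounds gives the following.

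THEOREM 2.2. *Procedure 2.1 finds an integer solution of (1.1) or determines that there is none. On a $\phi$-smooth system it performs an expected $O(m^2\phi\log^2U)$ arithmetic operations.*

## 3. Algorithms for perturbed monotone inequalities.

We now write each inequality as $x_i\le gx_j+c$, with $g>0$. The solutions are closed under componentwise minimum and maximum, so a feasible system has a largest solution, its *top* [12]. The inner boxes are closed under cellwise maximum for the same reason, because the condition on them is $\max X_i\le g\min X_j+c$.

**3.1. Computing the top of the lattice.** The algorithm of [12, §3.1] starts from an integer vector $x\le u$ that dominates all solutions, such as $u$ or the rounded fractional top. In one *pass* it visits the inequalities in any order and sets $x_i\leftarrow\min(x_i,\lfloor gx_j+c\rfloor)$. It stops with the top when a pass changes nothing. We let it report infeasibility as soon as some $x_i<\ell_i$.

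Consider the following $n(2L+1)$ auxiliary systems. Each has the given inequalities and upper bounds. One variable has the least element of some octave as its lower bound, and all other variables have the lower bound $1-2^L$. Call (1.1) *$\varepsilon$-stable* if, at precision $\varepsilon$, every auxiliary system with an outer box has an inner box.

LEMMA 3.1. *On an $\varepsilon$-stable monotone system the algorithm makes $O(nL/\varepsilon)$ passes.*

*Proof.* Let $x^0=u$. Let $x_i^t$ be the minimum of $x_i^{t-1}$ and of the numbers $\lfloor gx_j^{t-1}+c\rfloor$, taken over the inequalities $x_i\le gx_j+c$. By induction, $x^t$ dominates every integer vector that satisfies the inequalities and upper bounds. Likewise, the algorithm's vector after $t$ passes is at most $x^t$ and dominates every solution. Hence the algorithm stops by pass $t+1$ if $x^t=x^{t-1}$, or if a coordinate of $x^t$ is below $1-2^L$. Suppose that neither happens for $t\le2p$, where $p>2nL/\varepsilon$. We show that $p=O(nL/\varepsilon)$.

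We first place an inner box close below the iterates. The box containing $x^t$ changes at most $2nL/\varepsilon$ times, so for some $t_0\le p$ the vectors $x^{t_0-1}$ and $x^{t_0}$ share a box. This box is outer, since $x_i^{t_0}\le gx_j^{t_0-1}+c$ for every inequality. By stability, for each $i$ there is an inner box whose $i$th cell lies in the octave of $x_i^{t_0}$ or higher. Let $Y$ be the cellwise maximum of these $n$ boxes, and write $Y_i=[y_i,y_i']$.

Since $Y$ is inner, $y'\le x^t$ for all $t$. Thus $y_i$ and $x_i^t$ lie in the same octave for $t\ge t_0$. If also $x_i^t<u_i$, then $Y_i$ is not truncated by the upper bound, and so

$$y_i'-y_i+1\ge\varepsilon(x_i^t-y_i).\tag{3.1}$$

Next we trace the last change backward. If an inequality lowers $x_i$ at time $t\ge2$, its other variable must have been lowered at time $t-1$. Hence there are indices $i_1,\dots,i_{2p}$ such that $x_{i_t}$ is lowered at time $t$, and for $t\ge2$ some inequality gives

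$$x^t_{i_t}=\lfloor g_tx^{t-1}_{i_{t-1}}+c_t\rfloor.$$

For $p<t\le2p$ put

$$d_t=x^t_{i_t}-y_{i_t},\qquad\delta_t=x^{t-p}_{i_t}-x^t_{i_t}.$$

Both are integers between $0$ and $D=2^{L+1}$. The occurrences of one index have distinct values of $d_t$, and its $k$th occurrence in $(p,2p]$ has $\delta_t\ge k$. For $t\ge p+2$ we have

$$g_td_{t-1}<(1-\varepsilon)d_t+2,\qquad\delta_t-1<g_t\delta_{t-1}.\tag{3.2}$$

The first inequality follows from $y'_{i_t}\le g_ty_{i_{t-1}}+c_t$ and (3.1). The second follows from $x_{i_t}^{t-p}\le g_tx_{i_{t-1}}^{t-p-1}+c_t$.

Call $t$ *regular* if $d_t\ge1$ and $i_t$ has already occurred in $(p,t)$. At most $2n$ times are irregular. If $t-1$ and $t$ are both regular, eliminating $g_t$ from (3.2) gives

$$\ln\frac{\delta_t}{d_t}-\ln\frac{\delta_{t-1}}{d_{t-1}}\le-\varepsilon+\frac2{d_t}+\frac1{\delta_t-1}.$$

Sum over all such $t$, of which there are at least $p-1-4n$. The left side telescopes over at most $2n+1$ runs, each contributing at least $-2\ln D$. On the right, the two fractions add up to at most $3(1+\ln D)$ for each index. Therefore

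$$\varepsilon(p-1-4n)\le2(2n+1)\ln D+3n(1+\ln D),$$

as required. □

By Lemma 2.1, a $\phi$-smooth system fails to be $2\varepsilon$-stable with probability $O(nLm\phi\varepsilon)$. Every system is stable at the last precision. Classifying the outcomes by the first precision at which they are stable, we obtain the next theorem.

THEOREM 3.2. *On a $\phi$-smooth monotone system, the algorithm of Hochbaum and Naor computes the top, or detects infeasibility, in an expected $O(mn^2\phi\log^3U)$ passes.*

**3.2. Approximating a linear objective.** Given $0<\eta\le1$, take the largest precision $\varepsilon\le\eta$, or the last precision if there is none. For each variable $x_i$ and each of its cells $Z$, compute the top $T^{i,Z}$ of the system with the added bound $x_i\le\max Z$. These $O(nL/\eta)$ bounds do not depend on the coefficients, so Theorem 3.2 applies to every computation.

A box $X$ contains a solution if and only if the following holds for all $i$ and $Z$:

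$$\text{if }X_i\le Z,\text{ then }T^{i,Z}\text{ exists and its box is cellwise at least }X.\tag{3.3}$$

Necessity follows from the definition of the top. For sufficiency, observe that the componentwise minimum of the vectors $T^{i,X_i}$ is a solution lying in $X$.

Give cell $Z$ of $x_i$ the cost $\max_{t\in Z}w_it$. Each condition in (3.3) either forbids a statement "$X_i\le Z$" or makes it imply other statements of this form. As in [12, §3.2], a cheapest box satisfying (3.3) is therefore a closed set of minimum cost in a directed graph, which here has $O(nL/\eta)$ vertices. One minimum cut finds it [15]. Its cost is at most that of the box containing an optimal solution, and this proves the following.

THEOREM 3.3. *For a $\phi$-smooth monotone system, one can detect infeasibility or find a solution $x$ with*

$$w\cdot x\le w\cdot x^*+\eta\sum_i|w_ix_i^*|,$$

*where $x^*$ minimizes $w\cdot x$, with an expected number of operations polynomial in $m$, $\phi$, $\log U$ and $1/\eta$.*

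## 4. Hardness of exact optimization.

In this section we show that the error term of Theorem 3.3 cannot be removed, under a standard assumption on lattices. Throughout, $d$ is a sufficiently large integer, and $o(1)$ refers to $d\to\infty$. We write $\{t\}$ for the fractional part of $t$, and $t^+$ for $\max(t,0)$. Distances between distributions are in total variation.

Let $K=d^6$, and let $q$ be a prime between $d^9$ and $2d^9$. Let $C$ be uniform in $\mathbb Z_q^{K\times d}$, with residues represented by $0,\dots,q-1$. The problem of *learning with errors* asks us to distinguish two distributions of a pair $(C,\tau)$. In the *uniform case*, $\tau\in\mathbb Z_q^K$ is uniform and independent of $C$. In the *planted case*, $\tau=Cs+e\bmod q$, where the entries of $s$ and $e$ are independent centered Gaussians of standard deviation $2\sqrt d$, rounded to integers. With probability $1-o(1)$, all these entries have absolute value at most $d$.

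THEOREM 4.1 (Regev [16, Thm. 1.1 and §4]; for this distribution of $s$, see [1, Lemma 2]). *Suppose that a randomized polynomial algorithm distinguishes the two cases with constant advantage for all large $d$. Then a quantum polynomial algorithm approximates the length of a shortest nonzero vector of every $d$-dimensional lattice within a factor polynomial in $d$.*

In §4.1 we define the integer program. In §4.2 we generate its perturbation in such a way that $C$ is hidden in the low-order digits. In §4.3 we prove that a valley forms, and in §4.4 we use it to distinguish the two cases.

**4.1. Constructing the tree.** Put

$$\lambda=d^2,\quad N=3\lambda^2,\quad Q=1024(N+K),\quad S=2^{-\lambda},\quad\mu=4^{-N},$$

$$\Delta=2^{-\lambda^5},\quad R=\Delta^{-2},\quad U=\Delta^{-3}.$$

Note that $K=\lambda^3$. For $1\le k\le N$ let

$$F_k=\mu^{4(N+1-k)},\qquad S_k=2^{-\lceil k/\lambda\rceil}S,$$

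and for $N<k\le N+K$ let $F_k=S_k=S$. Let $J_k=S_k/F_k$. The numbers $1/F_k$, $J_k$, $1/\mu$ and $16^Q$ are all at most $2^{O(\lambda^4)}$, and hence negligible against $1/\Delta$.

The program $I_d$ has a root $z$, leaves $v_1,\dots,v_Q$, and $N+K$ *legs* $(x_k,y_k)$:

$$\begin{aligned}\min\quad&-128(N+K)S\,z+\sum_jSv_j+\sum_k(Sx_k-J_ky_k)\\ \text{subject to}\quad&z-v_j\le0,\qquad v_j\ge16^jR&&(1\le j\le Q),\\ &16S_kz-Sx_k\le0,\qquad16J_ky_k-Sx_k\le0&&(1\le k\le N+K).\end{aligned}$$

All variables are integers in $[0,U]$. The system is monotone, and its graph is a tree of depth two.

Now multiply every coefficient, bound and weight by a factor in $[1,2]$. We express the cost as a function of $z$ alone.

A leg becomes $az\le bx$, $a'y\le b'x$, with cost $wx-w'y$. Define its *frequency* $f=ab'/(a'b)$, and put $A=w'$ and $B=wa'/b'-w'$. For leg $k$ these satisfy

$$\tfrac14F_k\le f_k\le4F_k,\quad J_k\le A_k\le2J_k,\quad8J_k\le A_k+B_k\le64J_k,\quad(A_k+B_k)f_k\le64S_k.\tag{4.1}$$

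With the least real value of $x$, the cost of the leg is

$$(A+B)\max(fz,y)-Ay=Bfz+A(fz-y)^++B(y-fz)^+.$$

Its minimum over integers $y$ is $Bfz+h(fz)$, where

$$h(t)=\min\bigl(A\{t\},\,B(1-\{t\})\bigr).$$

The sawtooth $h$ vanishes at the integers. It has its peaks where $\{t\}=B/(A+B)$, a number in $[\frac34,\frac{63}{64}]$.

With its least real value, leaf $v_j$ costs $\Omega_j\max(z,\zeta_j)$, where $S/2\le\Omega_j\le4S$ and $\frac12 16^jR\le\zeta_j\le4\cdot16^jR$. Let $w_0$ be the weight of $z$, and define

$$W=w_0+\sum_kB_kf_k,\qquad\Psi_0(z)=Wz+\sum_j\Omega_j\max(z,\zeta_j),\qquad\Psi_k(z)=\Psi_{k-1}(z)+h_k(f_kz).$$

By (4.1), $-256(N+K)S\le W<0$, and so $W<0<W+\sum_j\Omega_j$. Thus the convex function $\Psi_0$ attains its minimum at one of the points $\zeta_j$. These points are at least $8R$, and they are more than $R$ apart. All slopes of all the $\Psi_k$ have absolute value $O(QS)=o(1)$.

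Write $\Psi=\Psi_{N+K}$. Every solution costs at least $\Psi(z)$. Conversely, take a real $z\in[0,16^{Q+1}R]$. Round it to an integer, choose the best $y_k$, and round the $x_k$ and $v_j$ upward. The result respects the bounds, and it costs $\Psi(z)+O(QS)$. We have proved the following.

LEMMA 4.2. *If $\Psi$ attains its minimum over $\mathbb R$ in $[0,16^{Q+1}R]$, then the optimal value of the integer program is $\min\Psi+o(1)$.*

We work with real factors until the proof of Theorem 4.7.

**4.2. Generating the perturbation.** To *tune* leg $k$ to the phase $\vartheta\in[0,1)$ at a point $z>0$ is to increase $f_k$ by the least amount that makes $\{f_kz\}=\vartheta$. This is done by changing the coefficient of $z$ in the leg, so $A_k$ and $B_k$ are unaffected. If $\vartheta$ is uniform and independent of the past, the increment is uniform on $[0,1/z)$. To *steer* a leg is to add an independent uniform number from $[0,\Delta)$ to its frequency, and then to tune it.

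Let $P_j=4^\lambda q^j$ for $1\le j\le d$. Step 2 below packs a row of $C$ into the digits of one number, as in the exchange of dimension for modulus by Brakerski et al. [6].

PROCEDURE 4.1. *The input is the matrix $C$ and a vector $\theta\in[0,1)^K$.*

1. Perturb $I_d$ by independent uniform factors from $[1,2]$. Abort if some factor is within $\sqrt S$ of $1$ or $2$.
2. For each $i\le K$, and for $j=1,\dots,d$ in this order, tune leg $N+i$ at $P_j$ to a phase drawn uniformly from $[C_{ij}/q,(C_{ij}+1)/q)$. Denote the frequencies at this moment by $f_k^\circ$. Compute $W$ and $\Psi_0$, and keep them fixed from now on. Let $z_0$ be a breakpoint that minimizes $\Psi_0$.
3. For $k=1,\dots,N$, steer leg $k$ at $z_{k-1}$ to a fresh uniform phase $\vartheta_k$. Among $z_{k-1}$ and the two adjacent zeros of $h_k(f_kz)$, let $z_k$ be a point with the least value of $\Psi_k$.
4. For each $i\le K$, steer leg $N+i$ at $z_N$ to the phase $\theta_i$.
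5. Reset $w_0$ so that $w_0+\sum_kB_kf_k=W$ holds again, and output the program.

The procedure aborts with probability $o(1)$. Otherwise, each $z_k$ lies within $4N/F_1<R$ of $z_0$, and so exceeds $R$. Consequently,

$$0\le f_k-f_k^\circ\le2\Delta,\qquad\sum_k(A_k+B_k)(f_k-f_k^\circ)\le\mu^2.\tag{4.2}$$

Step 2 adds at most $S^2$ to frequencies that are at least $S/4$. Hence steps 2–5 move each factor by $O(S)$. In particular the factors stay in $[1,2]$, and §4.1 applies throughout.

LEMMA 4.3. *If $C$ and $\theta$ are uniform and independent, the factors of the output are within distance $o(1)$ of independent uniform factors from $[1,2]$.*

*Proof.* The increments in step 2 are uniform on the fixed intervals $[0,1/P_j)$, independently of each other and of step 1. Conditioned on the past, the total increment in a steering operation is within distance $1/(\Delta R)=\Delta$ of uniform on $[0,\Delta)$. At a cost of $o(1)$, we may therefore assume that the vector of all increments is independent of step 1, and we may ignore the abort.

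Condition on this vector, and on all factors other than those of $w_0$ and of the coefficients of $z$ in the legs. The remaining $N+K+1$ factors are independent and uniform, and the procedure translates each by a fixed amount $O(S)$. This changes their distribution by $O(QS)=o(1)$. □

**4.3. Forming the valley.** Let $r_0=R$, and let $r_k=\mu^2/f_k$ for $1\le k\le N$. We show that, with high probability, step 3 maintains the following.

INVARIANT 4.1. *The function $\Psi_k$ is linear on $[z_k-r_k,z_k]$ and on $[z_k,z_k+r_k]$, with slopes $-\alpha_k$ and $\beta_k$, and*

$$\Psi_k(z)\ge\Psi_k(z_k)+\mu\min(|z-z_k|,r_k)\qquad\text{for all real }z.$$

LEMMA 4.4. *With probability $1-o(1)$, the invariant holds for $0\le k\le N$, and $\alpha_N+\beta_N\le64\cdot2^{-4\lambda}$.*

*Proof.* Consider the numbers

$$W+\Omega_1+\dots+\Omega_j+\sigma_1+\dots+\sigma_k,\tag{4.3}$$

where $0\le j\le Q$, $0\le k\le N$, and $\sigma_l\in\{A_lf_l^\circ,-B_lf_l^\circ\}$. There are at most $(Q+1)2^{N+1}$ of them. Each is the original weight $w_0$ plus a quantity independent of it, and this weight is uniform on an interval of length at least $S$. So all of them have absolute value at least $2\mu$, except with probability $O(Q2^N\mu/S)=o(1)$. Assume that they do. By (4.2), every slope of $\Psi_0,\dots,\Psi_N$ then has absolute value at least $\mu$. The invariant for $k=0$ follows by convexity.

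Assume the invariant for $k-1$. Write $\alpha=\alpha_{k-1}$ and $\beta=\beta_{k-1}$, drop the subscript from $A_k,B_k,f_k,\vartheta_k$, and put $M=1/f$. The choice of the $F_k$ and of $R$ ensures that $2M\le\mu r_{k-1}$. The two zeros considered in step 3 are

$$z^-=z_{k-1}-\vartheta M,\qquad z^+=z_{k-1}+(1-\vartheta)M.$$

At $z^-$, $z^+$ and $z_{k-1}$, the function $(\Psi_k-\Psi_{k-1}(z_{k-1}))/M$ takes the respective values

$$\alpha\vartheta,\qquad\beta(1-\vartheta),\qquad\min\bigl(Af\vartheta,\,Bf(1-\vartheta)\bigr).$$

Replacing $f$ by $f^\circ$ changes the last value by at most $\mu^2$. After this replacement, each difference of two of the values is, up to sign, one of five affine functions of $\vartheta$. These functions are determined before $\vartheta$ is drawn, and their slopes are

$$\alpha+\beta,\quad\alpha+Bf^\circ,\quad\beta+Af^\circ,\quad-\alpha+Af^\circ,\quad\beta-Bf^\circ.$$

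All five slopes have absolute value at least $\mu$, the last two because they are within $\mu^2$ of numbers in (4.3). Thus, except with probability $O(\mu)$, both of the following hold:

(a) The values of $\Psi_k$ at the three points differ pairwise by at least $\mu^2M=r_k$.

(b) The phase $\vartheta$ is at distance at least $\mu$ from $0$, $1$ and $B/(A+B)$.

For $z\ge z^+$ we have

$$\Psi_k(z)-\Psi_k(z^+)\ge\Psi_{k-1}(z)-\Psi_{k-1}(z^+)\ge\mu\min(z-z^+,M).\tag{4.4}$$

Indeed, the middle expression equals $\beta(z-z^+)$ for $z\le z_{k-1}+r_{k-1}$, and beyond that point it is at least $\mu r_{k-1}-\beta M\ge M$. A symmetric bound holds for $z\le z^-$. Moreover, $\Psi_k$ is concave on $[z^-,z_{k-1}]$ and on $[z_{k-1},z^+]$. Hence $z_k$ is a global minimizer of $\Psi_k$.

By (b), no other breakpoint lies within $r_k$ of $z_k$. Since the slopes have absolute value at least $\mu$, this gives the invariant for $|z-z_k|\le r_k$. On the rest of $[z^-,z^+]$ it follows from concavity and (a). Outside $[z^-,z^+]$ it follows from (4.4) and (a). The total probability of failure in the induction is $O(N\mu)=o(1)$.

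It remains to bound the *bend* $\alpha_k+\beta_k$, which is initially at most $4S$. Step $k$ has two possible outcomes.

- If $z_k\ne z_{k-1}$, the bend becomes $(A_k+B_k)f_k\le64S_k$.
- If $z_k=z_{k-1}$, the bend is unchanged. If also $\vartheta_k<\frac34$, the new sawtooth is rising at this point, and so $\alpha_k=\alpha_{k-1}-A_kf_k\le\alpha_{k-1}-S_k/4$.

The indices $1,\dots,N$ form $3\lambda$ blocks of length $\lambda$, on each of which $S_k$ is constant. The probability that some block does not contain $512$ consecutive phases below $\frac34$ is at most

$$3\lambda\bigl(1-(3/4)^{512}\bigr)^{\lfloor\lambda/512\rfloor}=o(1).$$

Suppose that every block contains such a run. Consider a block with $S_k=S'$ that starts with bend at most $128S'$, as the first block does. If the minimizer never moved within the block up to the end of the run, then $\alpha_k$ would cease to be positive, contrary to the invariant. So it moves, and the block ends with bend at most $64S'$. Since $S'$ is halved from one block to the next, the argument can be repeated. In the last block, $S'=2^{-4\lambda}$. □

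**4.4. Distinguishing the two cases.** Fix an outcome of steps 1–3 for which the conclusion of Lemma 4.4 holds. Put $r=r_N$, so that $\mu^{-2}/4\le r\le4\mu^{-2}$. Define

$$V(t)=\Psi_N(z_N+t)-\Psi_N(z_N),\qquad G(\theta)=\min_{t\in\mathbb Z,\ |t|\le r}\Bigl(V(t)+\sum_{i=1}^Kh_{N+i}(\theta_i+f^\circ_{N+i}t)\Bigr).$$

The last $K$ legs have $J_k=1$, so their sawteeth lie between $0$ and $2$ and are $64$-Lipschitz. By the invariant, every minimizing $t$ satisfies $|t|\le2K/\mu\le r/2$. The same bound holds for the real minimizers of

$$\Psi(z_N+t)=\Psi_N(z_N)+V(t)+\sum_ih_{N+i}(\theta_i+f_{N+i}t).$$

For $|t|\le r$, replacing $f$ by $f^\circ$ in this expression changes it by $O(K\Delta r)=o(1)$. Rounding $t$ also changes it by $o(1)$. By Lemma 4.2, the optimal value of the output of Procedure 4.1 is therefore

$$\Psi_N(z_N)+G(\theta)+o(1).\tag{4.5}$$

We compare these values for two targets $\theta$, in the spirit of Goldreich and Goldwasser [10]. The next lemma shows that a planted shift hardly changes $G$. The one after it shows that a uniform shift usually does.

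LEMMA 4.5. *Let $\tau=Cs+e\bmod q$, where all entries of $s$ and $e$ have absolute value at most $d$. Then $|G(\theta+(\tau+\xi)/q)-G(\theta)|=o(1)$, uniformly in $\theta$ and in $\xi\in[0,1)^K$.*

*Proof.* Let $t^\circ=\sum_js_jP_j$. Then $|t^\circ|\le d^24^\lambda q^d\le8^\lambda\le r/2$. After leg $N+i$ is tuned at $P_j$, the rest of step 2 raises its frequency by at most $2/(qP_j)$. Thus $f^\circ_{N+i}P_j$ is within $3/q$ of $C_{ij}/q$ modulo $1$. It follows that $f^\circ_{N+i}t^\circ$ is within $4d^2/q$ of $(\tau_i+\xi_i)/q$ modulo $1$.

Take a minimizer for either target and shift it by $t^\circ$, with the appropriate sign. This gives an admissible $t$ for the other target. The sum of the sawteeth changes by at most $256Kd^2/q\le256/d$. By Lemma 4.4, $V$ changes by at most $64\cdot2^{-4\lambda}8^\lambda=o(1)$. □

LEMMA 4.6. *Let $\theta$ be uniform in $[0,1)^K$. Then $\Pr[c-\frac1{100}<G(\theta)\le c]\le\frac15+o(1)$, uniformly in $c$.*

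*Proof.* We contract Voronoi regions toward their centers, an argument that goes back to Kneser [13]. For $\rho\in\mathbb R^K$ put

$$\|\rho\|=\sum_i\bigl(A_{N+i}\,\rho_i^++B_{N+i}\,(-\rho_i)^+\bigr).$$

This function is subadditive and positively homogeneous, and $\|\rho\|\ge\sum_i|\rho_i|$. Let $f^\circ=(f^\circ_{N+i})_{i\le K}$. Then $G(\theta)$ is the minimum of $V(t)+\|\theta+tf^\circ-y\|$ over the integer pairs $(t,y)$ with $|t|\le r$. Choose the lexicographically first minimizing pair, and let $\rho(\theta)=\theta+tf^\circ-y$. Define

$$\chi(\theta)=\theta-\kappa\rho(\theta),\qquad\kappa=\frac1{5K}.$$

In passing from $\theta$ to $\chi(\theta)$, the value of the chosen pair drops by exactly $\kappa\|\rho(\theta)\|$. By subadditivity, the value of no other pair drops by more. The same pair is therefore chosen at $\chi(\theta)$, which shows that $\chi$ is injective. The map commutes with integer translations, and on the region of each pair it is a homothety of ratio $1-\kappa$. Hence it multiplies volumes in $\mathbb R^K/\mathbb Z^K$ by $(1-\kappa)^K\ge\frac45$.

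In this torus, the set where $\|\rho(\theta)\|<K/20$ is covered by at most $2r+1$ balls of $\ell_1$-radius $K/20$. Its volume is at most

$$(2r+1)\frac{(K/10)^K}{K!}\le(2r+1)\,3^{-K}=o(1),$$

because $\log r=O(\lambda^2)$ and $K=\lambda^3$. Outside this set, $G(\chi(\theta))\le G(\theta)-\frac1{100}$. Thus

$$\Pr\bigl[G\le c-\tfrac1{100}\bigr]\ge\tfrac45\Pr[G\le c]-o(1),$$

and the lemma follows. □

THEOREM 4.7. *Let $\nu(d)$ be a sufficiently large polynomial. Obtain $\tilde I_d$ from the monotone program $I_d$ by multiplying every coefficient, bound and weight by an independent uniform factor from $[1,2]$, truncated to $\nu(d)$ bits. Suppose that, for all large $d$, a randomized polynomial algorithm returns an optimal solution of $\tilde I_d$ with probability at least $9/10$. Then the two cases of learning with errors can be distinguished in randomized polynomial time with constant advantage, and the conclusion of Theorem 4.1 holds.*

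*Proof.* Given $(C,\tau)$, draw $\theta$ and $\xi$ independently and uniformly from $[0,1)^K$, and put $\theta'=\theta+(\tau+\xi)/q\bmod1$. Run steps 1–3 of Procedure 4.1 once. Complete the procedure twice, once with $\theta$ and once with $\theta'$. Truncate the factors, and apply the assumed algorithm to both programs. Answer "planted" if the two objective values differ by less than $1/200$.

We first deal with precision. For large enough $\nu$, truncation changes $\Psi$ by $o(1)$ uniformly on $[0,2U]$. The argument for Lemma 4.2 then shows that (4.5) remains valid. The procedure performs polynomially many arithmetic operations, each of which magnifies absolute errors by at most $2^{\operatorname{poly}(d)}$. It is discontinuous only in taking fractional parts of uniform phases, in testing and truncating nearly uniform factors, and in choosing the $z_k$. The last choices have the gaps established in the proof of Lemma 4.4. So a computation with polynomially many bits produces the same truncated programs with probability $1-o(1)$.

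In both cases, each of $\theta$ and $\theta'$ is by itself uniform, and independent of $C$ and of steps 1–3. By Lemma 4.3, each of the two programs is within distance $o(1)$ of $\tilde I_d$. Both are therefore solved optimally with probability at least $\frac45-o(1)$.

In the planted case, (4.5) and Lemmas 4.4 and 4.5 show that the two optimal values differ by $o(1)$ with probability $1-o(1)$. We then answer "planted" with probability at least $\frac45-o(1)$.

In the uniform case, $\theta$ and $\theta'$ are independent and uniform, given $C$ and steps 1–3. By (4.5) and Lemmas 4.4 and 4.6, the optimal values differ by less than $1/200$ with probability at most $\frac25+o(1)$. Here we have covered an interval of length $\frac1{100}+o(1)$ by two intervals of length $\frac1{100}$. We then answer "planted" with probability at most $\frac35+o(1)$. The advantage is thus at least $\frac15-o(1)$. □

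REMARK 4.1. Conditioned on its bounds (rounded inward) and its weights, $\tilde I_d$ is $3$-smooth, so Theorems 2.2, 3.2 and 3.3 apply to it. Under the lattice assumption, Markov's inequality shows that no algorithm optimizes over $3$-smooth monotone systems in expected polynomial time. Since the objective values of $\tilde I_d$ are multiples of $2^{-\operatorname{poly}(d)}$, it also follows that $1/\eta$ cannot be replaced by $\log(1/\eta)$ in a polynomial bound on the running time in Theorem 3.3.
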